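\documentclass{svmult}

\usepackage{amsmath,amssymb}

\newcommand{\T}{\mathbb{T}}

\begin{document}

\title*{Uniform Bounds for Minimizers of Higher-Order\\ Quadratic Problems on Time Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\institute{}

\maketitle

\begin{abstract}
For the basic scalar quadratic problem of order $r$ on a compact time scale, we bound the $r$th derivative of the minimizer by that of the data in $L^p$, $1\le p\le\infty$, uniformly in the interpolation constraints. If the forward jump operator is affine, the bound holds for delta derivatives with constant $2r-1$, the best possible for this class. Without that hypothesis no bound independent of the time scale exists for $r=2$. If the derivative is defined by divided differences, the bound holds on every compact time scale, with a constant of the optimal order $r$.
\end{abstract}

\section{Introduction}

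The calculus of variations on time scales, which goes back to Bohner \cite{Bo} and to Hilscher and Zeidan \cite{HZ}, looks for theorems that cover differential, difference and $q$-difference problems at once. Ferreira and Torres \cite{FT} extended it to Lagrangians $L(t,y^{\sigma^r},y^{\sigma^{r-1}\Delta},\dots,y^{\Delta^r})$ of any order $r$. They derived the Euler-Lagrange equation on time scales $\T$ with endpoints $a<b$ such that
\begin{description}
\item[(H)] $\sigma(t)=a_1t+a_0$ on $\T\setminus\{b\}$, with constants $a_1>0$ and $a_0$,
\end{description}
and raised the question of arbitrary time scales. The nabla version is in \cite{MT}. For Lagrangians without shifts, (H) was removed in \cite{FMT}.

These equations describe a minimizer on each time scale separately. They do not tell whether its derivatives stay bounded as the time scale and the constraints vary. We study this for the basic quadratic problem of the type considered in \cite{FT}:
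\begin{equation}
\label{P}\tag{P}
\begin{gathered}
\int_a^{\rho^{r-1}(b)}\Big\{|y^{\Delta^r}|^2+V(t)\,|y^{\sigma^r}-f^{\sigma^r}|^2\Big\}\Delta t\longrightarrow\min,\\
y^{\Delta^j}=f^{\Delta^j}\ \text{at $a$ and $\rho^{r-1}(b)$}\quad(0\le j<r),\qquad y=f\ \text{on }K.
\end{gathered}
\end{equation}
Here $f$ is given, $V\ge0$ is integrable, and $K\subset\T$ is closed, possibly empty. We look for an estimate of the minimizer,
\begin{equation}
\label{goal}
\|y^{\Delta^r}\|_p\le C\,\|f^{\Delta^r}\|_p,\qquad 1\le p\le\infty,
\end{equation}
with $C$ independent of $\T$, $K$ and $V$.

The question is already hard for $\T=[a,b]$, $V=0$ and finite $K$. Then $y^{(r)}$ is the orthogonal projection of $f^{(r)}$ onto the splines of order $r$ with knots $K$, and \eqref{goal} for $p=\infty$ is de Boor's conjecture \cite{dB}. It was proved by Shadrin \cite{Sh}, and later more briefly by von Golitschek \cite{Go}. Shadrin also showed that $C\ge2r-1$, and conjectured that this is the exact value (see also \cite{Fo}). Keryan and Passenbrunner \cite{KP} extended the boundedness to perturbed spline spaces with non-atomic measures. These results do not cover the discrete splines \cite{MS} that solve \eqref{P} on $h\mathbb{Z}$, nor other time scales with gaps.

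We prove two theorems. Under (H), estimate \eqref{goal} holds with $C=2r-1$; for $a_1\ne1$ the constant is even bounded independently of $r$ (Theorem~\ref{thmH}). Without (H), the estimate fails for $r=2$ (Example~\ref{ex}). However, under (H) the derivative $y^{\Delta^r}$ is a fixed multiple of the divided difference $[t,\sigma(t),\dots,\sigma^r(t)]y$. When the problem is written with divided differences, the estimate holds on \emph{every} compact time scale, with $C$ at most an absolute constant times $r$ (Theorem~\ref{thmT}).

Section~\ref{sec2} defines the divided difference problem and reduces both theorems to finite time scales. In Section~\ref{sec3} the first theorem is obtained from an inequality between determinants, and the second, independently, from weighted energy estimates.

\section{Basic Definitions and Auxiliary Results}
\label{sec2}

All functions are real valued, and $\T$ is a compact time scale with endpoints $a<b$ and at least $r+1$ points. The symbols $\sigma,\rho,\mu,\Delta$ have their usual meaning \cite{BP}. Admissible functions, and $f$, belong to $H^r(\T)$, the space of restrictions to $\T$ of functions in the Sobolev space $H^r(a,b)$.

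Suppose first that $\T=\{t_0<\dots<t_N\}$. With $N'=N-r+1$, we put
\begin{align*}
\varphi^y_i&=[t_i,\dots,t_{i+r}]y,& w_i&=t_{i+r}-t_i&&(0\le i<N'),\\
\psi^y_j&=[t_j,\dots,t_{j+r-1}]y,& w'_j&=t_{j+r-1}-t_j&&(0\le j\le N').
\end{align*}
The recursion and the Leibniz rule for divided differences give
\begin{equation}
\label{leib}
w_i\varphi^y_i=\psi^y_{i+1}-\psi^y_i,\qquad \varphi^{ty}_i=t_{i+r}\varphi^y_i+\psi^y_i .
\end{equation}
Inner products and $p$-norms of sequences indexed by $0\le i<N'$ are taken with the weights $w_i$. We use two known facts; see \cite[Section~2.1 and Theorem~1.6]{Shv}.
\begin{description}
\item[(F1)] The divided difference of $y$ at any $r$ points of $\T$ is a convex combination of the $\psi^y_j$, with coefficients independent of $y$.
\item[(F2)] (de Boor) The least value of $\|Y^{(r)}\|_2$ over the extensions $Y$ of $y$ is comparable to $\|\varphi^y\|_2$, with constants depending only on $r$.
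\end{description}

For $K\subset\T$, let $Y_K$ be the space of functions vanishing on $K$. Let $P$ be the orthogonal projection onto
$$S=\{F:\langle F,\varphi^y\rangle=0\text{ for all }y\in Y_K\}.$$
It is zero if $K$ has at most $r$ points. For an index $m$, let $\delta$ equal $1/w_m$ at $m$ and $0$ elsewhere, and put $g=P\delta$. We denote by $\Gamma(\T)$ the maximum of $\|g\|_1$ over $K$ and $m$. Since $P$ is self-adjoint, its operator norm for every $p$ is at most $\Gamma(\T)$.

Now let $\T$ be arbitrary.

\begin{definition}
A \emph{chain} is a tuple $x=(x_0\le\dots\le x_r)$ in $\T$ in which only accumulation points of $\T$ are repeated, and which has no point of $\T$ strictly between consecutive entries. We attach to it the interval
$$I(x)=\Big[\frac{x_0+\dots+x_{r-1}}r,\ \frac{x_1+\dots+x_r}r\Big].$$
If $y=Y|_\T$ with $Y\in C^r[a,b]$, we set $y^{[r]}(\xi)=r!\,[x_0,\dots,x_r]Y$ for $\xi\in I(x)$, and $y^{[r]}(\xi)=0$ if $\xi\in\mathbb{R}$ lies in no $I(x)$.
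\end{definition}

This is unambiguous outside a countable set. Indeed, let $x,x'$ be chains with $x_k<x'_k$ on a maximal range $k_1\le k\le k_2$. Then $x_{k+1}\le x'_k$ for $k_1-1\le k\le k_2$, whenever both are defined. If $k_2<r$, the point $x_{k_2+1}=x'_{k_2}=x'_{k_2+1}$ is a left-scattered accumulation point. It is therefore right-dense, and $x$ is constant from there on. The same reasoning applies below $k_1$. Thus $x_{k+1}\le x'_k$ for all $k$, and $\max I(x)\le\min I(x')$.

On an interval, $y^{[r]}=y^{(r)}$. On a finite time scale, $y^{[r]}$ takes the value $r!\,\varphi^y_i$ on an interval of length $w_i/r$.

\begin{lemma}
\label{approx}
Let $\T_n$ be increasing finite subsets of $\T$ with dense union, and let $R_ny$ denote $y^{[r]}$ computed on $\T_n$. The map $Y\mapsto y^{[r]}$ extends continuously to $H^r(a,b)$, and $R_ny\to y^{[r]}$ in $L^2$ for all $y\in H^r(\T)$. Moreover, (F2) holds on $\T$ with $y^{[r]}$ in place of $\varphi^y$.
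\end{lemma}

\begin{proof}
Let $Y\in C^r$. The intervals attached to $\T_n$ fill an interval that increases with $n$. The closure of the union of these contains $I(x)$ for every chain $x$ of $\T$, because $x$ is a limit of strictly increasing tuples from the $\T_n$. If $\xi\in I(x^n)$ for chains $x^n$ of $\T_n$, then each limit point $x$ of $(x^n)$ is a chain of $\T$ with $\xi\in I(x)$. Hence $R_ny\to y^{[r]}$ boundedly outside a countable set. By (F2) the $R_n$ are uniformly bounded on $H^r(a,b)$, and the first two claims follow by density. The last follows by taking a weak limit of least extensions from $\T_n$.
\hfill$\Box$
\end{proof}

Let $K\subset\T$ be closed with at least $r$ points, and let $V$ be a finite nonnegative measure on $\T$. The divided difference form of \eqref{P} is
\begin{equation}
\label{Q}\tag{Q}
\int_{\mathbb{R}}|y^{[r]}|^2d\xi+\int_\T|y-f|^2dV\longrightarrow\min,\qquad y=f\ \text{on }K.
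\end{equation}
By Lemma~\ref{approx}, the functions $z\in H^r(\T)$ vanishing on $K$ form a Hilbert space with norm $\|z^{[r]}\|_2$. So \eqref{Q} has exactly one solution.

\begin{lemma}
\label{reduce}
If $\Gamma(\T_n)\le C$ for a sequence as in Lemma~\ref{approx}, then the solution of \eqref{Q} satisfies $\|y^{[r]}\|_p\le C\|f^{[r]}\|_p$ for $1\le p\le\infty$.
\end{lemma}

\begin{proof}
On $\T_n$, let $z$ minimize $\|\varphi^z+F\|_2^2+\sum_lV_l\,z(t_l)^2$, where $0\le V_l\le\infty$. We claim that $\|\varphi^z+F\|_p\le C\|F\|_p$. If each $V_l$ is $0$ or $\infty$, then $\varphi^z+F=PF$ for a suitable $K$. Otherwise take $l$ with $0<V_l<\infty$, and minimize the other terms subject to $z(t_l)=c$. The minimum is a convex quadratic in $c$, and the optimal $\varphi^z$ is affine in $c$. Hence the solution $\varphi^z$ for $V_l$ is a convex combination of those for $0$ and $\infty$. The claim follows by induction.

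Let $F_n$ be the average of $f^{[r]}$ on each interval attached to $\T_n$, and $0$ elsewhere. Then $\|F_n\|_p\le\|f^{[r]}\|_p$, and $F_n\to f^{[r]}$ in $L^2$ by Lemma~\ref{approx}. Choose nearest point maps $\pi_n:\T\to\T_n$, a finite measure $V_K$ with support $K$, and $\lambda_n\to\infty$ with $\lambda_n\sup_t|\pi_nt-t|\to0$. Let $z_n$ minimize
$$\mathcal{L}_n(z)=\|R_nz+F_n\|_2^2+\int z(\pi_nt)^2\,d(V+\lambda_nV_K).$$
Since $\mathcal{L}_n(z_n)\le\mathcal{L}_n(0)$, each $z_n$ is uniformly bounded at $r$ uniformly separated points, and (F2) gives extensions bounded in $H^r(a,b)$. A subsequence converges weakly, and in $C^{r-1}$, to some $z$ vanishing on $K$.

The functions $R_n(z_n-z)$ are bounded in $L^2$, and by \eqref{leib} their primitives are at most $2\|(z_n-z)^{(r-1)}\|_\infty$ in modulus. So $R_nz_n\to z^{[r]}$ weakly. If $\tilde z$ vanishes on $K$, then $\mathcal{L}_n(\tilde z)$ tends to the value of \eqref{Q} at $f+\tilde z$, because $\tilde z$ is H\"older continuous with exponent $1/2$. Thus $f+z$ solves \eqref{Q}. The bound $\|R_nz_n+F_n\|_p\le C\|f^{[r]}\|_p$ passes to the weak limit.
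\hfill$\Box$
\end{proof}

\begin{remark}
\label{remH}
Under (H), every accumulation point of $\T$ is fixed by $t\mapsto a_1t+a_0$. So $\T$ is an interval, or a sequence whose consecutive gaps have ratio $a_1$, possibly with a limit point at one end. In each case the $\T_n$ can be chosen with gap ratio $a_1$. With $[k]=1+a_1+\dots+a_1^{k-1}$, induction on $r$ gives
$$\sigma^r(t)-t=[r]\,\mu(t),\qquad y^{\Delta^r}(t)=[1][2]\cdots[r]\cdot[t,\sigma(t),\dots,\sigma^r(t)]y$$
at right-scattered points $t<\rho^{r-1}(b)$. Therefore $\|y^{[r]}\|_p$ is a fixed multiple of $\|y^{\Delta^r}\|_p$, the norm for $\Delta t$ on $[a,\rho^{r-1}(b))$.
\end{remark}

\section{Main Results}
\label{sec3}

In the lemmas of this section $\T$ is finite, $K=\{t_{k_0}<\dots<t_{k_{n+r-1}}\}$ with $n\ge1$, and the index $m$ is fixed.

\subsection{Time Scales with an Affine Jump Operator}

Extend each $F\in S$ by $F(-1)=F(N')=0$. Let $S'$ be the space of sequences $H$ with $\sum_jH(j)\psi^y_j=0$ for all $y\in Y_K$. By \eqref{leib}, $F\in S$ if and only if $F(j-1)-F(j)$ defines an element of $S'$. Since $Y_K$ is closed under multiplication by $t$, we also have
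\begin{equation}
\label{polar}
\big(t_{j+r-1}F(j-1)-t_jF(j)\big)_j\in S'\qquad\text{for }F\in S.
\end{equation}

Write $[t_{k_l},\dots,t_{k_{l+r-1}}]y=\sum_j\beta_l(j)\psi^y_j$. Then $\beta_0,\dots,\beta_n$ is a basis of $S'$, and each $\beta_l$ has sum $1$. The sequences $b_l(i)=\sum_{j\le i}(\beta_{l-1}(j)-\beta_l(j))$, $1\le l\le n$, form a basis of $S$. Put
$$Z(x_1,\dots,x_n)=\det\big(b_k(x_l)\big),\qquad Z'(v_0,\dots,v_n)=\det\big(\beta_k(v_l)\big).$$
A set in place of an argument of $Z'$ means summation over that set. For integers $-1=x_0<x_1<\dots<x_n<x_{n+1}=N'$, let $J_l$ be the integer interval $(x_l,x_{l+1}]$. Taking partial sums of rows and differences of columns gives
\begin{equation}
\label{rec}
Z(x)=Z'(J_0,\dots,J_n).
\end{equation}
The next lemma is the total positivity of discrete B-splines \cite{Jia}.

\begin{lemma}
\label{tp}
For increasing arguments, $Z'(v)\ge0$ and $Z(x)\ge0$. We have $Z'(v)>0$ exactly when $k_l\le v_l\le k_{l+r-1}-r+1$ for all $l$, and $Z(x)>0$ exactly when $k_{l-1}\le x_l\le k_{l+r-1}-r$ for all $l$.
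\end{lemma}

\begin{proof}
The claim on $Z'$ is clear for $r=1$, and for each $r$ it implies the claim on $Z$ by \eqref{rec}. Also $w_ib_l(i)$ is a fixed positive multiple of the $\beta_{l-1}(i)$ of order $r+1$. Use induction on $r$.
\hfill$\Box$
\end{proof}

Below, ``has sign $\pm1$'' allows the value zero. Signs of basis functions are found by writing them as determinants, sorting the arguments, and applying Lemma~\ref{tp}.

Suppose $Z(x)>0$. Let $\ell_1,\dots,\ell_n$ be the basis of $S$ dual to evaluation at $x_1,\dots,x_n$. Let $h_0,\dots,h_n$ be the basis of $S'$ dual to summation over $J_0,\dots,J_n$. With $G_l(i)=\sum_{j\le i}h_l(j)$, we have $\ell_l=G_{l-1}-G_l$. If $x_s<m\le x_{s+1}$, we put $\theta(x)=G_s(m)$. By Cramer's rule, $\theta(x)Z(x)$ is the right side of \eqref{rec} with $J_s$ replaced by $(x_s,m]$. So $0\le\theta\le1$, and $\theta=1$ if $x_{s+1}=m$.

\begin{lemma}
\label{key}
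Let $-1=p_0<p_1<\dots<p_{n+1}=N'$ with $p_s<m<p_{s+1}$, and let $\Omega=\{s+1,\dots,s+d\}\subset\{1,\dots,n\}$. Put $J^*_s=(p_s,m]$ and $J^*_l=(p_l,p_{l+1}]$ for $l\ne s$. Define
\begin{align*}
A&=\sum_xZ(x)\prod_{l\in\Omega}w_{x_l},\\
B&=Z'(J^*_0,\dots,J^*_s,p_{s+1},\dots,p_{s+d},J^*_{s+d+1},\dots,J^*_n),
\end{align*}
where the sum is over $p_l\le x_l<p_{l+1}$ for $l\in\Omega$, with $x_l=p_l$ for $l\notin\Omega$. Let $p^-$ arise from $p$ by lowering each $p_l$, $l\in\Omega$, by one. If $AB>0$, then $Z(p)$ and $Z(p^-)$ are positive, $\theta(p)\le\theta(p^-)$, and
$$AB\le\theta(p)\,Z(p)\,Z(p^-)\prod_{l\in\Omega}w'_{p_l}.$$
\end{lemma}

\begin{proof}
For $l\in\Omega$, the condition $B>0$ gives $p_l\ge k_l$, and $A>0$ gives $p_l\le k_{l+r-1}-r$. Hence $Z(p)>0$, and $Z$ stays positive as we lower $p_{s+1},p_{s+2},\dots,p_{s+d}$ in this order. The conditions of Lemma~\ref{tp} concern one index at a time. So $\theta(p)Z(p)=Z'(J^*_0,\dots,J^*_n)>0$, and $AB$ remains positive if $d$ is decreased.

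Consider one of these moves, from $x$ to $\tilde x$ with $\tilde x_l=x_l-1$. The sequence $\tilde G_s-G_s\in S$ equals $h_s(x_l)$ at $\tilde x_l$ and vanishes at the other entries of $\tilde x$. So $\theta(\tilde x)-\theta(x)=h_s(x_l)\tilde\ell_l(m)$. Both factors have sign $(-1)^{l-s-1}$, which proves $\theta(p)\le\theta(p^-)$.

For $k\in\Omega$ define $e_k\in S$ by
$$e_k(i)=Z(p^-_1,\dots,p^-_{k-1},i,p_{k+1},\dots,p_n).$$
We use the following matrices indexed by $\Omega$:
$$L_{lk}=e_k(p_l-1),\quad U_{lk}=e_k(p_l),\quad T_-=\mathrm{diag}(t_{p_l}),\quad T_+=\mathrm{diag}(t_{p_l+r-1}).$$
Here $L$ is lower and $U$ upper triangular, both have positive diagonal, and $\det L/\det U=Z(p^-)/Z(p)$. For any matrix $M$, write $\hat M_{ik}=(-1)^{i+k}M_{ik}$. The off-diagonal entries of $\hat L$ and $\hat U$ are nonpositive, so $\hat L^{-1}\ge0$ and $\hat U^{-1}\ge0$ entrywise. The diagonals of $T_\pm$ increase. Therefore
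\begin{equation}
\label{tri}
\begin{aligned}
\hat U^{-1}T_-\hat U-T_-&=\hat U^{-1}(T_-\hat U-\hat UT_-)\ge0,\\
\hat L^{-1}T_+\hat L-T_+&=\hat L^{-1}(T_+\hat L-\hat LT_+)\le0,
\end{aligned}
\end{equation}
and both matrices are strictly triangular. Put $M^0=L^{-1}T_+L-U^{-1}T_-U$. Then $\hat M^0$ has diagonal entries $w'_{p_l}$ and nonpositive off-diagonal entries.

Next we factor $M^0$. Let $F_k=\sum_{i\in\Omega}(U^{-1}T_-U)_{ik}\,e_i$, so that $F_k(p_l)=t_{p_l}e_k(p_l)$ for $1\le l\le n$. By \eqref{polar},
$$H_k(j)=t_{j+r-1}e_k(j-1)-t_je_k(j)-F_k(j-1)+F_k(j)$$
belongs to $S'$, and $H_k(p_i)=(LM^0)_{ik}$ for $i\in\Omega$. The sum $I_{lk}$ of $H_k$ over $J^*_l$ telescopes to
$$I_{lk}=\sum_{p_l\le i<p_{l+1}}w_ie_k(i)\quad(l\ne s),\qquad I_{sk}=\sum_{p_s\le i<m}w_ie_k(i)+F_k(m)-t_me_k(m),$$
where a term with $i=-1$ is zero. Let $h^*_l$ be the basis of $S'$ dual to summation over the $J^*_l$, and put $D_{il}=\sum_{j\in\Omega}(L^{-1})_{ij}h^*_l(p_j)$. From $H_k=\sum_lI_{lk}h^*_l$ we get
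$$M^0_{ik}=\sum_{l=0}^nD_{il}I_{lk}.$$
Let $M$ be the same sum restricted to $l\in\Omega$. The determinants over $\Omega\times\Omega$ are $\det(I_{lk})=A\det U/Z(p)$ and $\det(h^*_l(p_i))=B/(\theta(p)Z(p))$. Hence
\begin{equation}
\label{detM}
\det\hat M=\frac{AB}{\theta(p)Z(p)Z(p^-)}>0 .
\end{equation}

The number $h^*_l(p_i)$ has sign $(-1)^{l-i}$ for $l\ge i$, and sign $(-1)^{i-l-1}$ for $l\le s$. So does $D_{il}$, because $\hat L^{-1}\ge0$ is lower triangular. Similarly, $I_{lk}$ has sign $(-1)^{l-k}$ for $l\ge k$, and sign $(-1)^{k-l-1}$ for $l\le s$. For the term $F_k(m)-t_me_k(m)$ this follows from $\hat U^{-1}(T_--t_m)\hat U\ge0$, see \eqref{tri}, and from the sign $(-1)^{i-s-1}$ of $e_i(m)$. Thus
$$(-1)^{i+k}D_{il}I_{lk}\ge0\qquad\text{if $l\le s$ or $l\ge s+d$}.$$
Consequently $\hat M\le\hat M^0$. Also, the leading submatrix of $\hat M$ of size $d-1$ is entrywise at least the matrix $\hat M$ formed with $d-1$ in place of $d$.

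Among matrices with nonpositive off-diagonal entries, the (nonsingular) M-matrices are those with positive leading principal minors. Within this class, a matrix entrywise larger than an M-matrix is again one. The determinant of an M-matrix is at most the product of its diagonal entries \cite[Section~2.5]{HJ}. By \eqref{detM} and induction on $d$, $\hat M$ is an M-matrix, and so $\det\hat M\le\prod_{l\in\Omega}w'_{p_l}$.
\hfill$\Box$
\end{proof}

\begin{lemma}
\label{gamma}
If $0\le\gamma<1$ and $w'_j\le\gamma\sqrt{w_{j-1}w_j}$ for $0<j<N'$, then $\Gamma(\T)\le(1+\gamma)/(1-\gamma)$.
\end{lemma}

\begin{proof}
Let $\pi$ be the probability on increasing tuples $x$ that is proportional to $Z(x)^2\prod_lw_{x_l}$. By Cramer's rule and the Cauchy-Binet formula, $PF$ is the $\pi$-average of the interpolants $\sum_lF(x_l)\ell_l$; this is Jacobi's representation of least squares solutions, see \cite{BT}. As $w_ig(i)$ is the $(m,i)$ entry of $P$, we obtain
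$$\|g\|_1\le\sum_x\pi(x)\sum_l|\ell_l(m)|.$$
Let $\varpi$ be the probability that $m$ is an entry of $x$; in that case the inner sum is $1$. If $x_s<m<x_{s+1}$, then
$$\sum_{l>s}|\ell_l(m)|\le\theta(x)+2\sum_{d=1}^{n-s}|G_{s+d}(m)|.$$
For $d\ge0$, let $u_d$ be the sum of $\pi(x)|G_{s+d}(m)|$ over all such $x$ with $s+d\le n$. For $d\ge1$, Cramer's rule shows that $Z(x)|G_{s+d}(m)|$ is the right side of \eqref{rec} with $J_{s+d}$ omitted and $J_s$ split into the two arguments $(x_s,m]$ and $(m,x_{s+1}]$.

Denote by $p_{s+1},\dots,p_{s+d}$ the summation variables in $(m,x_{s+1}]$, $J_{s+1}$, \dots, $J_{s+d-1}$, and put $p_l=x_l$ for $l\notin\Omega$. Summing over $x$ with $p$ fixed produces $AB\prod_{l\notin\Omega}w_{p_l}$, divided by the normalizing constant of $\pi$. Lemma~\ref{key} and the Cauchy-Schwarz inequality give
$$u_d\le\gamma^d\sum_{p:\,AB>0}\sqrt{\pi(p)\theta(p)\,\pi(p^-)\theta(p^-)}\le\gamma^d\sqrt{u_0(u_0+\varpi)}\le\gamma^d\Big(u_0+\frac\varpi2\Big).$$
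The term $\varpi$ appears because $p^-_{s+1}$ may equal $m$.

The reflection $t\mapsto-t$ treats the terms $l\le s$ in the same way and replaces $\theta$ by $1-\theta$. It therefore replaces $u_0$ by $1-\varpi-u_0$. Adding the three contributions gives $\|g\|_1\le1+2\sum_{d\ge1}\gamma^d$.
\hfill$\Box$
\end{proof}

\begin{theorem}
\label{thmH}
Let $\T$ be a compact time scale satisfying (H), and put $\kappa=\frac14|\ln a_1|$. Problem \eqref{P} has exactly one solution in $H^r(\T)$, and \eqref{goal} holds with
$$C=\frac{\tanh((2r-1)\kappa)}{\tanh\kappa}\le\min\{2r-1,\coth\kappa\},$$
where $C=2r-1$ if $a_1=1$. For $\T=[a,b]$ this constant cannot be lowered.
\end{theorem}

\begin{proof}
If consecutive gaps have ratio $a_1$, then $w'_j/\sqrt{w_{j-1}w_j}$ equals $\gamma=\sqrt{a_1}\,[r-1]/[r]$, and $(1+\gamma)/(1-\gamma)=C$. By Remark~\ref{remH} and Lemmas~\ref{reduce} and~\ref{gamma}, the solutions of \eqref{Q} obey the estimate with this constant. Up to a factor, the functional in \eqref{P} is that in \eqref{Q}, the measure being a multiple of the image of $V\Delta t$ under $\sigma^r$.

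It remains to treat the boundary conditions. At an isolated endpoint they say that $y=f$ at the $r$ nearest points, which we add to $K$. At an endpoint that is an accumulation point they say that an extension of $y-f$ vanishes there with its first $r-1$ derivatives. These conditions are closed, so \eqref{P} has exactly one solution $y$.

Let $y_\varepsilon$ solve \eqref{Q} after the points within $\varepsilon$ of each such accumulation point are also added to $K$. By Hardy's inequality, multiplying $y-f$ by cutoff functions approximates it in $H^r$ by functions vanishing near these endpoints. So $y_\varepsilon$ is a minimizing family for \eqref{P} as $\varepsilon\to0$. Hence $y_\varepsilon^{[r]}\to y^{[r]}$ in $L^2$, and \eqref{goal} follows. The last assertion is Shadrin's lower bound \cite{Sh}: the supremum over all knots of the $L^\infty$ norm of the orthogonal projection onto splines of order $r$ is at least $2r-1$.
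\hfill$\Box$
\end{proof}

\begin{example}
\label{ex}
Hypothesis (H) cannot be dropped from Theorem~\ref{thmH}, even with a larger constant depending only on $r$. Take $r=2$, $V=0$, $K=\emptyset$, and five points with gaps $\varepsilon^3,1,\varepsilon,1$. The admissible variations are the multiples of the indicator $z$ of $t_2$, and $z^{\Delta^2}=(\varepsilon^{-3},-1-\varepsilon^{-1},\varepsilon^{-2})$. For $f^{\Delta^2}=(0,1,0)$ the minimizer has
$$y^{\Delta^2}(t_0)=\frac{(1+\varepsilon^{-1})\,\varepsilon^{-3}}{2\varepsilon^{-3}+(1+\varepsilon^{-1})^2}\sim\frac1{2\varepsilon}\qquad(\varepsilon\to0).$$
\end{example}

\subsection{Arbitrary Time Scales}

In general the number $\gamma$ can be arbitrarily close to $1$, and a different argument is needed. It uses two devices familiar from elliptic theory: testing an equation with a multiple of its solution, and absorbing a slowly growing exponential weight, as in Agmon's method. From now on, $C$ and the constants implied by $\lesssim$ are absolute, and $C$ may change from line to line.

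Translate $\T$ so that $t_m=0$, and put $\bar t_i=(t_i+t_{i+r})/2$. By \eqref{leib}, every function $z$ satisfies
\begin{equation}
\label{mult}
\sum_{j\le i<j'}w_i\varphi^z_i\varphi^{(t-c)z}_i=\sum_{j\le i<j'}w_i(\bar t_i-c)(\varphi^z_i)^2+\tfrac12(\psi^z_{j'})^2-\tfrac12(\psi^z_j)^2 .
\end{equation}
Let $y\in Y_K$ be defined by $\varphi^y=\delta-g$, and write $\varphi=\varphi^y$, $\psi=\psi^y$. Then
\begin{equation}
\label{EL}
\langle\varphi,\varphi^z\rangle=\varphi^z_m\qquad(z\in Y_K).
\end{equation}
Put $X=1+\|\varphi\|_1$. Then $\|g\|_1\le X$, and $|\psi_j|\le X$ by (F1).

\begin{lemma}
\label{moment}
We have $\sum_{i>m}w_i\bar t_i\varphi_i^2+\frac12\psi_{N'}^2\le1$.
\end{lemma}

\begin{proof}
For $\lambda>0$ let $y^\lambda$ minimize
\begin{equation}
\label{split}
\sum_{i\le m}w_i(\varphi^z_i-\delta_i)^2+\lambda\sum_{i>m}w_i(\varphi^z_i)^2
\end{equation}
over $Y_K$, and put $h(\lambda)=\psi^{y^\lambda}_{m+1}$. We first show that
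\begin{equation}
\label{stj}
h(\lambda)=\int_{[0,\infty)}\frac{d\alpha(s)}{1+\lambda s}
\end{equation}
for a nonnegative measure $\alpha$ of mass at most $1$.

Append $r$ unconstrained points to the right of $\T$; this does not change $h$. The vectors $x_j=([t_j,\dots,t_{j+k}]z)_{k=0}^{r-1}$ satisfy $x_{j+1}=U_jx_j+w_j\varphi^z_j\mathbf{e}_r$, where $U_j$ is nonnegative and upper bidiagonal with unit diagonal. Replace the constraint by penalties $V_jz(t_j)^2$, with $V_j=1/\eta$ if $t_j\in K$ and $V_j=0$ otherwise. Add those with $j\le m$, and $\eta|x_0|^2$, to the first sum in \eqref{split}. Add the others, and $\eta|x_{N+1}|^2$, to the second. The minimizers tend to $y^\lambda$ as $\eta\to0$.

Given $x_{m+1}=x$, the least values of the two sums are $(x-\mathbf{e}_r)^TA_{m+1}^{-1}(x-\mathbf{e}_r)$ and $x^TB_{m+1}x$, where $A_0=I/\eta$, $B_{N+1}=\eta I$, and
\begin{align*}
A_{j+1}&=U_j(A_j^{-1}+V_j\mathbf{e}_1\mathbf{e}_1^T)^{-1}U_j^T+w_j\mathbf{e}_r\mathbf{e}_r^T,\\
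B_j&=U_j^T(B_{j+1}^{-1}+w_j\mathbf{e}_r\mathbf{e}_r^T)^{-1}U_j+V_j\mathbf{e}_1\mathbf{e}_1^T .
\end{align*}
So the penalized value of $h(\lambda)$ is the $(r,r)$ entry of $(I+\lambda M)^{-1}$, where $M=A_{m+1}B_{m+1}$. Nonnegativity of all minors is preserved by products, by increasing the $(1,1)$ or $(r,r)$ entry, and by $A\mapsto\hat A^{-1}$. Hence all minors of $M$ are nonnegative.

By Whitney's theorem, $M$ is a limit of matrices with positive minors. By the Gantmacher-Krein theorem, these have simple positive eigenvalues, interlaced by those of the submatrix without the last row and column \cite[Chapters~2 and~5]{Pi}. For such matrices, partial fractions give \eqref{stj} with a probability measure. Both limits preserve \eqref{stj}, by compactness of the probability measures on $[0,\infty]$.

Let $E_-$ and $E_+$ be the parts $i\le m$ and $i>m$ of the inner product $\langle\varphi^z,\varphi^{z'}\rangle$ on $Y_K$. Decompose $y=\sum_cy_c$ over the distinct eigenvalues $c\in[0,1]$ of $E_+$, so that
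\begin{equation}
\label{eig}
(1-c)E_+(y_c,z)=cE_-(y_c,z)\qquad(z\in Y_K).
\end{equation}
The component with $c=1$ has $\varphi^{y_c}_m=0$, so it vanishes by \eqref{EL}. Moreover $y^\lambda=\sum_cy_c/(1-c+\lambda c)$. Put $\alpha_c=\psi^{y_c}_{m+1}/(1-c)$. Uniqueness of the representation \eqref{stj} gives $\alpha_c\ge0$ and $\sum_c\alpha_c\le1$.

Define a seminorm by $|z|_*^2=\sum_{i>m}w_i(\bar t_i-\bar t_m)(\varphi^z_i)^2+\frac12(\psi^z_{N'})^2$. Take $z=(t-\bar t_m)y_c$ in \eqref{eig}. By \eqref{mult},
$$(1-c)\Big(|y_c|_*^2-\tfrac12(\psi^{y_c}_{m+1})^2\Big)\le\tfrac c2(\psi^{y_c}_{m+1})^2 .$$
So $|y_c|_*\le\alpha_c/\sqrt2$, and $|y|_*^2\le\frac12$. Finally, $\bar t_m\|\varphi\|_2^2\le\frac12w_m\|\delta\|_2^2=\frac12$.
\hfill$\Box$
\end{proof}

Let $R$ be the least number $\ge2t_{m+r}$ such that $[-R,R]$ contains at least $r$ points of $K$. For $\lambda>0$ and $t\ge0$ we split $y=u+v$, where
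$$u=\frac{\lambda y}{t+\lambda},\qquad v=\frac{ty}{t+\lambda}.$$
The exponential constants in the next lemma will enter the final estimate only through a logarithm.

\begin{lemma}
\label{local}
We have $\|g\|_2^2\le C^rX/R$. For $\lambda\ge3R$,
$$X|\psi^v_{m+1}|+\Big|\sum_{i>m}w_i\varphi_i\varphi^{tv}_i\Big|\le C^rX^2R/\lambda .$$
\end{lemma}

\begin{proof}
Let $z$ vanish at $r$ points of $\T\cap[-R,R]$, and let $|\psi^z|\le M$. Pass from these points to any other $r$ points of $\T\cap[-R,R]$ by exchanging one at a time. By (F1), each exchange alters the interpolating polynomial by at most $2M(3R)^{r-1}$ on the complex disc of radius $2R$. By Cauchy's estimates, the divided differences of $z$ of order $k<r$ in $[-R,R]$ are at most $C^rMR^{r-1-k}$ in modulus.

Let $\zeta$ vanish outside $(-R,R)$, with $|\zeta^{(k)}|\le M'k!\,R^{-k}$ for $k\le r$. The Leibniz rule, with the nodes in $(-R,R)$ listed first, gives
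\begin{equation}
\label{prod}
|\psi^{\zeta z}_j|\le C^rMM',\qquad|\varphi^{\zeta z}_i-\zeta_i\varphi^z_i|\le C^rMM'/R,
\end{equation}
where $\zeta_i=\zeta(t_{i+r})$ if $t_i>-R$, and $\zeta_i=0$ otherwise. By repeated averaging of an indicator, choose $0\le\chi\le1$ equal to $1$ on $[-R/2,R/2]$, zero outside $(-R,R)$, and with $|\chi^{(k)}|\le(Cr/R)^k$ for $k\le r$. For $\zeta=\chi$ we may take $M'=C^r$.

If $R=2t_{m+r}$, then $\|g\|_2^2\le1/w_m=2/R$. Otherwise $(-R,R)$ contains fewer than $r$ points of $K$. Complete them to $r$ points of $K\cap[-R,R]$, and let $z$ vanish there with $\varphi^z=\delta$. Then $|\psi^z|\le1$ and $\chi z\in Y_K$. So $\|g\|_2^2=\langle g,\delta-\varphi^{\chi z}\rangle\le C^rX/R$ by \eqref{prod}.

The bound on $\psi^v_{m+1}$ is \eqref{prod} for $z=y$ and $\zeta=\chi t/(t+\lambda)$, where $M'=C^rR/\lambda$. For the last term, test \eqref{EL} with $(1-\chi)tv$, extended by zero to $t\le0$. This shows that $tv$ may be replaced by $\zeta y$ with $\zeta=\chi t^2/(t+\lambda)$. Now $M'=C^rR^2/\lambda$, and $|\zeta_i|\le2R\bar t_i/\lambda$ for $i>m$. Apply \eqref{prod} and Lemma~\ref{moment}.
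\hfill$\Box$
\end{proof}

Put $\xi_j=t_j+\dots+t_{j+r-1}$. For $i>m$ we have
$$w_i=\xi_{i+1}-\xi_i,\qquad t_{i+r}\le\xi_{i+1}\le2r\bar t_i .$$
Let $\Lambda=C^rX^2R$, with $C$ at least the constant of Lemma~\ref{local} and so large that $\Lambda\ge3R$ and $\Lambda\ge\xi_{m+1}$. For $\lambda\ge\Lambda$, let $j(\lambda)$ be the largest index $j$ with $\xi_j\le\lambda$, and define
\begin{align*}
\Phi(\lambda)&=\sum_{i\ge j(\lambda)}w_i\bar t_i\varphi_i^2+\tfrac12\psi_{N'}^2,\\
e(\lambda)&=\sum_{i>m}w_i\xi_{i+1}\varphi_i^2\,\min\{\xi_{i+1}/\lambda,\ \lambda/\xi_{i+1}\}^{1/2}.
\end{align*}

\begin{lemma}
\label{flux}
For $\lambda\ge\Lambda$, $j=j(\lambda)$ and $e=e(\lambda)$,
$$\big|\Phi(\lambda)-\tfrac12\psi_j^2\big|\lesssim e+\sqrt e\,|\psi_j|+\Lambda/\lambda .$$
\end{lemma}

\begin{proof}
By \eqref{mult},
$$\Phi(\lambda)-\tfrac12\psi_j^2=\sum_{i>m}w_i\varphi_i\varphi^{tv}_i-\sum_{m<i<j}w_i\varphi_i\varphi^{tv}_i+\sum_{i\ge j}w_i\varphi_i\varphi^{tu}_i=:I_0-I_1+I_2,$$
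and $|I_0|\le\Lambda/\lambda$ by Lemma~\ref{local}.

Put $B=\sum_{m<i<j}w_i|\varphi_i|(\xi_{i+1}/\lambda)^{1/2}$ and $W=|\psi_j|+B$. We have $\sum_{m<l<i}w_l\xi_{l+1}^{-1/2}\le2\xi_i^{1/2}$, so $B^2\le2e$. Also $|\psi_i|\le W(\lambda/\xi_{i+1})^{1/2}$ for $m<i<j$. Applying \eqref{leib} to $(t+\lambda)v=ty$, with $q_i=w_i/(t_{i+r}+\lambda)\in(0,1)$, we find
$$\psi^v_{i+1}=(1-q_i)\psi^v_i+q_i\varphi^{ty}_i,\qquad\varphi^{tv}_i=\frac{t_{i+r}\varphi^{ty}_i+\lambda\psi^v_i}{t_{i+r}+\lambda}.$$
Since $q_i\le w_i/\lambda$ and $|\varphi^{ty}_i|\le\xi_{i+1}|\varphi_i|+|\psi_i|$, it follows that
\begin{align*}
|\psi^v_i|&\le|\psi^v_{m+1}|+3W(\xi_i/\lambda)^{1/2}&&(m<i\le j),\\
|\varphi^{tv}_i|&\le|\psi^v_{m+1}|+4W(\xi_{i+1}/\lambda)^{1/2}+\xi_{i+1}^2|\varphi_i|/\lambda&&(m<i<j).
\end{align*}
Hence $|I_1|\le\Lambda/\lambda+4WB+e$ and $|\psi^u_j|\le4W+\Lambda/\lambda$.

Put $D^2=\lambda\sum_{i\ge j}w_i(\varphi^v_i)^2$, with $D\ge0$. As $tu=\lambda v$, we have $|I_2|\le D\sqrt e$. On the other hand, $\varphi=\varphi^u+\varphi^v$ and \eqref{mult} for $u$ give $I_2\ge D^2-\frac12(\psi^u_j)^2$. Thus $D\le\sqrt e+|\psi^u_j|$, and $|I_2|\le e+\sqrt e\,|\psi^u_j|$. Add the three estimates.
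\hfill$\Box$
\end{proof}

\begin{theorem}
\label{thmT}
There is an absolute constant $C$ such that, on every compact time scale, the solution of \eqref{Q} satisfies
$$\|y^{[r]}\|_p\le Cr\,\|f^{[r]}\|_p,\qquad1\le p\le\infty .$$
No constant smaller than $2r-1$ can replace $Cr$.
\end{theorem}

\begin{proof}
The lower bound follows from the proof of Theorem~\ref{thmH} for $\T=[a,b]$. By Lemma~\ref{reduce}, it remains to show that $X\lesssim r$ on finite time scales. We may assume $g\ne0$.

For $\nu\in\mathbb{Z}$, call \emph{block} $\nu$ the set of $i>m$ with $2^\nu\Lambda<\xi_{i+1}\le2^{\nu+1}\Lambda$. Let $X_\nu$ and $d_\nu$ be the sums of $w_i|\varphi_i|$ and of $w_i\xi_{i+1}\varphi_i^2$ over it. Then $X_\nu^2\le2d_\nu$, and $\sum_\nu d_\nu\le2r$ by Lemma~\ref{moment}.

The blocks with $2^{\nu+1}\Lambda\le\|g\|_2^{-2}$ contribute at most $1$ to $\sum X_\nu$, by the Cauchy-Schwarz inequality. By Lemma~\ref{local}, the number of other blocks with $\nu<0$ is $\lesssim r+\ln X$. Therefore
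\begin{equation}
\label{near}
\sum_{\nu<0}X_\nu\lesssim\sqrt{r(r+\ln X)} .
\end{equation}

For $\nu\ge0$, let $j_\nu,\Phi_\nu,e_\nu$ be the values of $j,\Phi,e$ at $2^\nu\Lambda$. Then $\Phi_0\le1$ and
$$d_\nu\le2r(\Phi_\nu-\Phi_{\nu+1}),\qquad d_\nu\lesssim e_\nu\lesssim\sum_{\nu'\in\mathbb{Z}}2^{-|\nu-\nu'|/2}d_{\nu'} .$$
Lemma~\ref{flux} gives
\begin{equation}
\label{two}
\Phi_\nu\lesssim\psi_{j_\nu}^2+e_\nu+2^{-\nu},\qquad\psi_{j_\nu}^2\lesssim\Phi_\nu+e_\nu+2^{-\nu}.
\end{equation}

We now count sign changes, ignoring zero entries. Let $z$ minimize $\|\varphi^z-\delta\|_2^2+\eta^{-1}\sum_{t\in K}z(t)^2$ without constraints. For small $\eta$, the nonzero entries of $\varphi$ and $\psi$ have the same strict signs in $\varphi^z$ and $\psi^z$. The Euler-Lagrange equation expresses $z\mathbf{1}_K$, up to a constant factor, through $\varphi^z-\delta$ by positive weights and $r$ differences of sequences extended by zero. These operations do not lower the number of sign changes. Also $z$ has at most $r-1$ more sign changes than $\psi^z$. So $\varphi^z$ has at most $r+1$ more sign changes than $\psi^z$.

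Locate each sign change at the last nonzero entry before it. At the successive sign changes of $\psi^z$, the values of $\varphi^z$ alternate strictly. So each half-open interval between two consecutive ones contains a sign change of $\varphi^z$. After choosing one in each such interval, at most $r+2$ sign changes of $\varphi^z$ remain.

Call a block $\nu\ge0$ \emph{active} if it contains a sign change of $\psi^z$, and \emph{marked} if it contains one of $\psi^z$ or of $\varphi^z$. Let $n_\nu$ be the number of active blocks before $\nu$, and put $\omega_\nu=(1+\varepsilon/r)^{n_\nu}$, where $0<\varepsilon\le1/10$. Apart from $r+2$ exceptions in total, each value of $n_\nu$ occurs for at most two marked blocks. Hence
\begin{equation}
\label{count}
\sum_{\nu\text{ marked}}\omega_\nu^{-1/2}\lesssim r/\varepsilon .
\end{equation}

Put $E=\sum_{\nu\in\mathbb{Z}}\omega_\nu d_\nu$, so that $\sum_{\nu\ge0}\omega_\nu(e_\nu+2^{-\nu})\lesssim E+1$. An active block contains some $i$ with $\psi_i\psi_{i+1}\le0$. There $|\psi_{j_\nu}|\le X_\nu$, and \eqref{two} gives $\Phi_\nu\lesssim e_\nu+2^{-\nu}$. Summation by parts yields, for every $k\ge0$,
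$$\omega_k\Phi_k+\sum_{0\le\nu<k}\omega_\nu(\Phi_\nu-\Phi_{\nu+1})\le1+\frac\varepsilon r\sum_{\nu\text{ active}}\omega_\nu\Phi_\nu\le1+\frac{C\varepsilon}r(E+1).$$
Thus $E\le4r+2C\varepsilon(E+1)$. Fixing a small absolute $\varepsilon$, we get $E\lesssim r$ and $\omega_k\Phi_k\lesssim1$.

On a run of consecutive unmarked blocks $\psi$ is monotone, so the sum of the $X_\nu$ over the run is at most the sum of $|\psi|$ at its two ends. Each end is $j_0$, or $N'$, or an end of a marked block. We have $|\psi_{j_0}|+|\psi_{N'}|\lesssim\sqrt r$ by \eqref{two} and Lemma~\ref{moment}. Using \eqref{two}, \eqref{count} and the Cauchy-Schwarz inequality, we obtain
\begin{align*}
\sum_{\nu\ge0}X_\nu&\lesssim\sqrt r+\sum_{\nu\text{ marked}}(\Phi_\nu+e_\nu+2^{-\nu})^{1/2}\\
&\lesssim\sqrt r+\sum_{\nu\text{ marked}}\omega_\nu^{-1/2}+(E+1)^{1/2}\Big(\sum_{\nu\text{ marked}}\omega_\nu^{-1}\Big)^{1/2}\lesssim r .
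\end{align*}
The indices $i<m$ are treated by reflection, and $w_m|\varphi_m|\le1$. With \eqref{near} this gives $X\lesssim r+\sqrt{r\ln X}$, whence $X\lesssim r$.
\hfill$\Box$
\end{proof}

\begin{remark}
Lemma~\ref{gamma} gives the constant $2r-1$ for \eqref{Q} on every finite time scale with $w'_j\le(1-1/r)\sqrt{w_{j-1}w_j}$, whether or not (H) holds. We do not know whether $2r-1$ is valid for \eqref{Q} on all time scales.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BT} A.~Ben-Tal and M.~Teboulle, A geometric property of the least squares solution of linear equations, Linear Algebra Appl. 139 (1990), 165--170.

\bibitem{Bo} M.~Bohner, Calculus of variations on time scales, Dynam. Systems Appl. 13 (2004), 339--349.

\bibitem{BP} M.~Bohner and A.~Peterson, Dynamic Equations on Time Scales, Birkh\"auser, Boston, 2001.

\bibitem{dB} C.~de Boor, The quasi-interpolant as a tool in elementary polynomial spline theory, in: Approximation Theory, Academic Press, New York, 1973, 269--276.

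\bibitem{FMT} R.~A.~C. Ferreira, A.~B. Malinowska and D.~F.~M. Torres, Optimality conditions for the calculus of variations with higher-order delta derivatives, Appl. Math. Lett. 24 (2011), 87--92.

\bibitem{FT} R.~A.~C. Ferreira and D.~F.~M. Torres, Higher-order calculus of variations on time scales, in: Mathematical Control Theory and Finance, Springer, Berlin, 2008, 149--159.

\bibitem{Fo} S.~Foucart, On the value of the max-norm of the orthogonal projector onto splines with multiple knots, J. Approx. Theory 140 (2006), 154--177.

\bibitem{Go} M.~von Golitschek, On the $L_\infty$-norm of the orthogonal projector onto splines. A short proof of A.~Shadrin's theorem, J. Approx. Theory 181 (2014), 30--42.

\bibitem{HZ} R.~Hilscher and V.~Zeidan, Calculus of variations on time scales: weak local piecewise $C^1_{\rm rd}$ solutions with variable endpoints, J. Math. Anal. Appl. 289 (2004), 143--166.

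\bibitem{HJ} R.~A. Horn and C.~R. Johnson, Topics in Matrix Analysis, Cambridge University Press, 1991.

\bibitem{Jia} R.-Q. Jia, Total positivity of the discrete spline collocation matrix, J. Approx. Theory 39 (1983), 11--23.

\bibitem{KP} K.~Keryan and M.~Passenbrunner, Orthoprojectors on perturbations of splines spaces, arXiv:2004.14365.

\bibitem{MS} O.~L. Mangasarian and L.~L. Schumaker, Discrete splines via mathematical programming, SIAM J. Control 9 (1971), 174--183.

\bibitem{MT} N.~Martins and D.~F.~M. Torres, Calculus of variations on time scales with nabla derivatives, Nonlinear Anal. 71 (2009), e763--e773.

\bibitem{Pi} A.~Pinkus, Totally Positive Matrices, Cambridge University Press, 2010.

\bibitem{Sh} A.~Yu. Shadrin, The $L_\infty$-norm of the $L_2$-spline projector is bounded independently of the knot sequence: a proof of de Boor's conjecture, Acta Math. 187 (2001), 59--137.

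\bibitem{Shv} P.~Shvartsman, Sobolev functions on closed subsets of the real line: long version, arXiv:1808.01467.

\end{thebibliography}

\end{document}
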